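# THE PRICE OF UNKNOWN ORIENTATION: RANK RESOLUTION IN SLOWLY DRIFTING GAUSSIAN STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that selects rank under drift must judge eigenvalues along directions it knows only approximately. We show that this can cost a power of the dimension, even when a single, well-separated eigenvalue lies near the selection threshold. Consider $p$-dimensional Gaussian blocks of size $n$ with bounded covariance, and put the threshold at one. The covariance moves by at most $\rho\le\min\{n^{-1/2},n/p\}$ per block, and all but a fixed number of eigenvalues stay at least $g\le1/4$ below the threshold. With one candidate mode of known direction, the margin needed to decide the current rank is of order $(\rho/n)^{1/3}$. We prove that with unknown directions it is

$$(\rho/n)^{1/3}\,p^{\min\{\Theta(\sqrt\kappa),\,1/3\}},\qquad \kappa=\frac{p\rho}{ng^3},$$

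up to constant factors. The minimax exponent therefore depends on the numerical value of $\kappa$. The lower bound hides a rank change in a cascade of random directions coupled at many time scales. A multiscale resolvent estimator matches it up to the constant in the exponent.

## 1 INTRODUCTION

Does orientation error limit every rank rule, or only rules that read their scores from a tracked subspace? *Maintaining the Right Abstraction* (Anonymous, 2027) analyzes a learner that adapts both dimension and orientation. Its bound on rank-score error is the sum of a covariance error and an orientation error. Its lower bound, of order $n^{-1/2}$, uses one block and known eigenvectors. Orientation thus appears on only one side of that theory.

Two benchmarks frame the question. Put $m=n/\rho$, the number of observations per unit of drift. Pooling blocks and estimating the whole covariance resolves eigenvalues to order $(p/m)^{1/3}$. An oracle that knows the relevant eigenvector reaches $m^{-1/3}$. Stationary theory suggests that an eigengap should close this difference. From $N$ identically distributed observations, a spike above the spectral transition can be estimated at rate $N^{-1/2}$ even when $p$ is proportional to $N$ (Paul, 2007).

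Under drift the difference does not close. The controlling quantity is the *load* $\kappa=p/(mg^3)$, where $g$ separates the remaining spectrum from the threshold. For the slowly drifting Gaussian streams of Section 2, we establish three results.

- **Unknown orientation has an unavoidable cost.** When $\log^{-2}p\lesssim\kappa\le1$, every estimator needs a margin of order at least $m^{-1/3}p^{c\sqrt\kappa}$. This holds with one candidate mode, an eigengap of at least $g$, and a leading eigenvector known to within angle $O(\sqrt\kappa)$.
- **The order of the exponent is sharp.** With a fixed number of candidate modes, margin $Cm^{-1/3}p^{C\sqrt\kappa}$ suffices.
- **There is no single minimax exponent at small constant load.** Multiplying the drift by a sufficiently large constant changes the polynomial rate. As $p\to\infty$, the oracle rate is attainable exactly when $\kappa=O(\log^{-2}p)$.

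**Related work.** Bienstock et al. (2022) study a spiked model with the same operator-norm drift constraint. Their minimax subspace error has order $\kappa^{1/3}$ in our notation, up to logarithms. Eigenvalues are insensitive to rotation at first order, so that result does not determine rank resolution. Reiß & Winkelmann (2023) and Steck (2026) test the algebraic rank of a time-varying covariance, with separation rates governed by smoothness and a spectral gap. Their threshold is zero, and their rates concern increasing sampling frequency. Our question concerns a positive threshold and the effect of dimension.

Several of our tools have established origins. Expansion around an independent pilot is used by Koltchinskii & Li (2023) and, at logarithmic order, by Chang & Kuchibhotla (2026). Kong & Valiant (2017) estimate spectral moments by products over distinct observations. Truncating a product of resolutions along a hyperbola comes from higher-order influence functions (Robins et al., 2008). Our lower bound uses the cavity method with weak side information (Lelarge & Miolane, 2019), and its decay along paths is guided by information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). At large load we use the standard random-spike argument (Onatski et al., 2013; Cai et al., 2015). To our knowledge, the cascade and the exponent $\sqrt\kappa$ are new.

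## 2 A RANK DECISION UNDER DRIFT

In the channel of Anonymous (2027), a mode is retained when an increasing benefit $b(\lambda)$ exceeds a price $\gamma$. The optimal rank therefore counts eigenvalues above a fixed positive threshold, which we scale to one. For a fixed channel and bounded spectrum, benefit margins and eigenvalue margins are comparable.

Index blocks by their age $k=0,1,2,\ldots$, so block zero is the present. Block $k$ contains $n$ observations from $\mathcal N(0,\Sigma_k)$ in $\mathbb R^p$, and all observations are independent. Unmarked matrix norms are operator norms. A stream is *admissible* if, for all $k$,

$$0\preceq\Sigma_k\preceq\Lambda I,\qquad \|\Sigma_{k+1}-\Sigma_k\|\le\rho,\qquad \lambda_{R+1}(\Sigma_k)\le1-g .$$

Throughout, the parameters are known and satisfy

$$\Lambda\ge2,\qquad 1\le R<p,\qquad 0<g\le\tfrac14,\qquad 0<\rho\le\min\{n^{-1/2},\,n/p\}. \tag{1}$$

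With $m=n/\rho$ and $\kappa=p/(mg^3)$, we have

$$n\le m^{2/3},\qquad p\le m,\qquad m^{-1/3}=g(\kappa/p)^{1/3}. \tag{2}$$

**Resolution.** The current rank is $r^*=\#\{i:\lambda_i(\Sigma_0)>1\}$, and the current margin is $\min_i|\lambda_i(\Sigma_0)-1|$. No margin is imposed on earlier blocks, so the rank may have changed recently. The *resolution* $\delta^*$ is the infimum of those $\delta$ for which some estimator returns $r^*$ with probability at least $3/4$ on every admissible stream of margin at least $\delta$. Estimators may use the entire past.

When $R=1$ and a leading eigenvector of $\Sigma_0$ is supplied, the corresponding resolution has order $m^{-1/3}$ (Appendix A.1). We call this the oracle rate.

## 3 What unknown orientation costs

The first theorem shows that an eigengap and a good approximate direction do not secure the oracle rate.

**Theorem 3.1 (Hidden rank change).** *There are absolute constants $c,C,C_0>0$ with the following property. Assume (1) and $(C_0/\log p)^2\le\kappa\le1$. Then there is a family of admissible streams, with $R=1$ and $\Lambda=2$, such that:*

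1. *in every block, $\lambda_1-\lambda_2\ge g$, and the leading eigenvector is within angle $C\sqrt\kappa$ of the first coordinate axis;*
2. *every stream has margin at least $c\,m^{-1/3}p^{c\sqrt\kappa}$;*
3. *every rank estimator errs with probability at least $3/8$ on some stream in the family.*

Thresholding an estimate of $\lambda_1(\Sigma_0)$ gives a rank estimator, so the same bound limits the accuracy of every eigenvalue score. The next theorem shows that $\sqrt\kappa$ is the correct order for the exponent.

**Theorem 3.2 (Resolution law).** *There are an absolute $c>0$ and a constant $C=C(R,\Lambda)$ such that, under (1),*

$$c\,m^{-1/3}p^{\min\{c\sqrt\kappa,\,1/3\}}\;\le\;\delta^*\;\le\;C\,m^{-1/3}p^{\min\{C\sqrt\kappa,\,1/3\}}. \tag{3}$$

Once the load exceeds a constant, estimating the whole covariance is rate optimal. At smaller loads, (3) gives the following consequences directly.

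**Corollary 3.3 (Dependence on the load).** *Fix $R,\Lambda$, and let $p\to\infty$ under (1).*

1. *The relation $\delta^*\asymp m^{-1/3}$ holds if and only if $\kappa\log^2p=O(1)$.*
2. *Let $n=1$ and $\rho=\kappa g^3/p$, with $g$ fixed and $\kappa>0$ fixed and sufficiently small. Every limit point of $\log\delta^*/\log p$ lies in $[-\frac13+c\sqrt\kappa,\,-\frac13+C\sqrt\kappa]$.*

In particular, at $\kappa=1/\log p$ the eigenvector in Theorem 3.1 is known to within a vanishing angle, yet the loss against the oracle exceeds every power of $\log p$.

## 4 How a rank change is hidden

Assume the hypotheses of Theorem 3.1. For a constant $0<a\le1/16$ and an amplitude $0<\tau\le m^{-1/3}$, both chosen below, put

$$d=p-1,\qquad J=\lfloor\tfrac1{12}\log_2p\rfloor,\qquad h=ag\sqrt\kappa,\qquad \mu=1-2g .$$

Let $f_u(x)=\min\{u,(2u-x)_+\}$ be a ramp of height $u$. Let $S$ be the shift on $\mathbb R^J$, with $Se_i=e_{i+1}$ and $Se_J=0$. Define

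$$\begin{aligned}
\beta(x)&=\sum_{j=1}^J f_{h2^{-j}}(x)\,e_j, \qquad\qquad \alpha(x)=\sum_{j=1}^J f_{\tau2^{j}}(x)\,e_j,\\
M(x)&=\sum_{j=1}^J f_{h2^{-j}}(x)\,\big(2I+S^j+(S^\top)^j\big)\succeq0 .
\end{aligned}$$

Draw $V\in\mathbb R^{d\times J}$ with independent $\mathcal N(0,1/d)$ entries. For $\theta\in\{0,1\}$, put $w_\theta=\beta+\theta\alpha$ and

$$\Sigma_k^{\theta,V}=\begin{pmatrix}0&0\\0&\mu(I+VMV^\top)\end{pmatrix}+yy^\top,\qquad y=\begin{pmatrix}\sigma\\ \sqrt\mu\,Vw_\theta\end{pmatrix}, \tag{4}$$

with all functions evaluated at $x=\rho k/16$. The columns of $V$ are hidden directions. The vector $\beta$ links them to the first axis, and $M$ links them to each other. The two hypotheses differ only in the additional links $\alpha$.

To center the hypotheses on the threshold, set

$$\bar g=\frac{2g}{\mu},\qquad \Psi_\theta=w_\theta(0)^\top(\bar gI-M(0))^{-1}w_\theta(0),\qquad \sigma^2=1-\frac{\Psi_0+\Psi_1}2,\qquad \Delta=\frac{\Psi_1-\Psi_0}2 .$$

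### 4.1 Two responses to the same perturbation

A link spanning $j$ levels has size $h2^{-j}$ and is present for about $mh2^{-j}$ observations. It passes on a fraction of order $(h/g)2^{-j}$ of the eigenvector's amplitude. It passes on a fraction of order $(mh^3/p)8^{-j}$ of the learner's knowledge of a direction. The next two propositions make this picture precise. In each, $C_0$ is sufficiently large in terms of $a$.

Let $\mathcal G$ be the event $\|V^\top V-I\|\le20J/\sqrt d$.

**Proposition 4.1 (Spectral response).** *We have $\Pr(\mathcal G)\ge199/200$ and*

$$\Delta\ge\tau\big[(1+a\sqrt\kappa/4)^J-1\big]. \tag{5}$$

*On $\mathcal G$, both streams are admissible with $R=1$, $\Lambda=2$ and satisfy part 1 of Theorem 3.1. If also $\Delta\ge m^{-1/3}/100$, stream $\theta$ has rank $\theta$ and margin at least $\Delta/4$.*

Let $P_\theta$ be the law of the observations after averaging over $V$.

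**Proposition 4.2 (Statistical response).** *There is an absolute $C_1\ge1$ such that, whenever $C_1a^2\le1/32$,*

$$\mathrm{KL}(P_1\|P_0)\le2n\tau^2+192\,m\tau^3\exp\big(6C_1a^3\sqrt\kappa\,J\big). \tag{6}$$

### 4.2 From unequal growth to a lower bound

The growth rate in (5) is linear in $a$, and the growth rate in (6) is cubic. Fix $a\le1/16$ with $C_1a^2\le1/32$, and take

$$\tau=\tfrac1{50}\,m^{-1/3}\exp\big(-2C_1a^3\sqrt\kappa\,J\big).$$

Then (2) and (6) give $\mathrm{KL}(P_1\|P_0)\le1/200$. By Pinsker's inequality, total variation is at most $1/20$. Conditioning both priors on $\mathcal G$ adds at most $1/100$. Every test of $\theta$ therefore has average error above $3/8$.

For large $C_0$, we have $(1+a\sqrt\kappa/4)^J\ge e^{a\sqrt\kappa J/8}\ge2$. Hence

$$\Delta\ge\tfrac1{100}\,m^{-1/3}e^{a\sqrt\kappa J/16}.$$

Proposition 4.1 now identifies $\theta$ with the rank and supplies the margin. Since $J\asymp\log p$, Theorem 3.1 follows. Both propositions are proved in Appendix A.

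## 5 How the available evidence is recovered

Only small loads require a new estimator. In this section, $p\ge p_0$ and $\log^{-2}p\le\kappa\le\kappa_0$, where $\kappa_0$ is small and $p_0$ is large in terms of $R,\Lambda$. Write $\varepsilon=\sqrt\kappa$, and number the observations $X_1,X_2,\ldots$ from newest to oldest.

Let $K=\lceil\log_2p\rceil$, and let $N_*$ be the least multiple of $K$ that is at least $m^{2/3}$. Let $L$ be the least integer with $2^LN_*\ge mg\varepsilon$. The window lengths are $N_j=2^{L-j}N_*$ for $0\le j\le L$.

**A small matrix that determines rank.** Let the pilot $\widetilde\Sigma$ be the empirical covariance of observations $N_0<t\le2N_0$. Applying the maximum to eigenvalues, define

$$H=\max\{|I-\widetilde\Sigma|,\,g/2\},\qquad T=H^{-1/2},\qquad BB^\top=I-T(I-\widetilde\Sigma)T .$$

The last matrix is positive semidefinite, and we take $B$ to be a factor with as few columns as possible. Put

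$$D=T(\Sigma_0-\widetilde\Sigma)T,\qquad F=B^\top(I-D)^{-1}B .$$

**Lemma 5.1 (Rank reduction).** *With probability at least $19/20$, $\|\widetilde\Sigma-\Sigma_0\|\le g/32$. On this event, $B$ has at most $R$ columns, $\|B\|^2\le2$, and $\|D\|\le1/16$. If the margin is at least $\delta\in(0,g]$, then $r^*$ counts the eigenvalues of $F$ above one, and every eigenvalue of $F$ is at distance at least $\delta/(5g)$ from one.*

**Estimation across scales.** Divide observations $t\le N_0$ into $K$ folds according to $t\bmod K$. Let $\widehat\Sigma^i_j$ be the empirical covariance of fold $i$ within $t\le N_j$. Put $\widehat\Sigma^i_{-1}=\widetilde\Sigma$ and

$$\widehat D^i_j=T(\widehat\Sigma^i_j-\widehat\Sigma^i_{j-1})T .$$

We estimate the Neumann series of $F$ by

$$\widehat F=\sum_{\ell=0}^K\ \operatorname*{avg}_{i_1,\ldots,i_\ell\ \mathrm{distinct}}\ \sum_{\substack{j_1,\ldots,j_\ell\ge0\\ j_1+\cdots+j_\ell\le L}}B^\top\widehat D^{i_1}_{j_1}\cdots\widehat D^{i_\ell}_{j_\ell}B . \tag{7}$$

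This matrix is symmetric, and the estimated rank is its number of eigenvalues above one. Distinct folds make the factors independent. The shared budget $L$ allows a short window in one factor when the others use long windows.

**Proposition 5.2 (Score accuracy).** *There is $C_2=C_2(R,\Lambda)$ such that, conditionally on any pilot with $\|\widetilde\Sigma-\Sigma_0\|\le g/32$,*

$$\big(\mathbb E\|\widehat F-F\|^2\big)^{1/2}\le C_2\,g^{-1}m^{-1/3}p^{C_2\sqrt\kappa}.$$

The bias grows across scales at rate $N_0/(mg)$, and the variance grows at rate $p/(N_0g^2)$. The product of these rates is $\kappa$, and our choice of $N_0$ makes both of order $\sqrt\kappa$.

## 6 Discussion

The results show how far a score bound based on covariance error can be improved. At large load, the pooled bound $(p/m)^{1/3}$ is optimal up to constants. At small load, it can be reduced by a factor $p^{1/3-\Theta(\sqrt\kappa)}$ and no further. In the hard family, the remaining loss comes from orientation, since revealing the current leading eigenvector removes it.

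We do not determine the leading constant in the exponent, or prove that the exponent has a limit at fixed load. The upper bound concerns one decision at constant confidence and stores a window of data. It does not provide the low memory cost or the trajectory guarantees of Anonymous (2027). The lower bound applies regardless of memory and computation. Growing $R$, and drift faster than (1) permits, are not covered.

## 7 Conclusion

For slowly drifting Gaussian streams, the influence of orientation on rank is a property of the estimation problem itself. Weak couplings at many time scales can move an isolated eigenvalue faster than they reveal their directions. At small load, the resulting cost in resolution is $p^{\Theta(\sqrt\kappa)}$.

## A Proofs

Unnamed constants are absolute in the lower bounds. In the upper bounds they may depend on $R,\Lambda$.

### A.1 Ramps and the two benchmarks

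Let $k(t)$ be the age of observation $t$, and put $x_t=\rho k(t)/16$. For a dyadic sequence $u_j=u2^{\pm j}$ and coefficients $c_j\ge0$,

$$\sum_t\Big(\sum_jc_jf_{u_j}(x_t)\Big)^2\le n\Big(\sum_jc_ju_j\Big)^2+192\,m\sum_jc_j^2u_j^3 . \tag{8}$$

Indeed, block zero gives the first term. By monotonicity, the other blocks contribute at most $16m$ times the integral of the squared sum over $[0,\infty)$. Now use

$$\int_0^\infty f_{u_j}f_{u_l}\le2(u_ju_l)^{3/2}2^{-|j-l|/2},\qquad \sum_{j\in\mathbb Z}2^{-|j|/2}\le6 .$$

**Oracle rate.** The covariance of $X_t$ is within $t/m$ of $\Sigma_0$. Given a leading unit eigenvector $v$, average $\langle v,X_t\rangle^2$ over $t\le\lceil m^{2/3}\rceil$. This estimates $\lambda_1(\Sigma_0)$ with bias and standard deviation $O(m^{-1/3})$.

Conversely, take $\Sigma_k=\operatorname{diag}(1\pm f_\delta(\rho k/16),\frac12I)$ with $\delta\le1/4$. These admissible streams have different ranks, margin $\delta$, and the same eigenvectors. By (8), their divergence is at most $C(n\delta^2+m\delta^3)$. Equation (2) and Pinsker's inequality give

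$$\delta^*\ge c\,m^{-1/3}, \tag{9}$$

with or without the oracle.

**Pooled covariance.** For $N\ge p$ independent centered Gaussian vectors with covariances at most $\Lambda I$,

$$\Pr\Big(\Big\|\frac1N\sum_t(X_tX_t^\top-\mathbb EX_tX_t^\top)\Big\|>C\sqrt{p/N}\Big)\le\frac1{20}. \tag{10}$$

This follows from Bernstein's inequality for subexponential sums and a $1/4$-net of the sphere of size $9^p$ (Vershynin, 2018, Sections 2.8 and 4.4). Take the newest $N=\lceil p^{1/3}m^{2/3}\rceil$ observations. Adding the bias $N/m$ and applying Weyl's inequality gives

$$\delta^*\le C(p/m)^{1/3}. \tag{11}$$

### A.2 Proof of the spectral response

Since $\log p\ge C_0$, we may take $p$ as large as needed. The identity $\mathbb E\|V^\top V-I\|_F^2=J(J+1)/d$ and Markov's inequality give $\Pr(\mathcal G)\ge199/200$. On $\mathcal G$, we have $\|V\|^2\le2$.

By (2) and the lower bound on $\kappa$,

$$\tau2^J\le g\kappa^{1/3}p^{-1/4}\le h/2 .$$

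Thus $\|w_\theta\|\le2h$ and $\|M\|\le4h\le g/4$. Since $2g\le\bar g\le4g$, it follows that $0\le\Psi_\theta\le4h^2/g\le g/64$. In particular, $1-g/64\le\sigma^2\le1$.

**Amplification.** Evaluate all functions at zero. The entries of $M,\alpha,\beta$ are nonnegative. In $M^{l-1}\beta$, retain only forward shifts. There are $\binom{i-1}{l-1}$ ways to write $i$ as an ordered sum of $l$ positive integers, and each contributes $h^l2^{-i}$ to coordinate $i$. Therefore

$$\big[(\bar gI-M)^{-1}\beta\big]_i\ge2^{-i}\,\frac h{\bar g}\Big(1+\frac h{\bar g}\Big)^{i-1}.$$

We have $\Delta\ge\alpha^\top(\bar gI-M)^{-1}\beta$ and $\alpha_i=\tau2^i$. Summing over $i$ and using $h/\bar g\ge a\sqrt\kappa/4$ proves (5).

**Admissibility.** Work on $\mathcal G$. The ramp $f_u$ varies only on $[u,2u]$, and these intervals have disjoint interiors within a dyadic family. Hence $\|M'\|\le4$ and $\|w_\theta'\|\le2$ almost everywhere. Also $\|y\|\le\sqrt2$ and $\|y'\|\le2\sqrt2$. The $x$-derivative of (4) has norm at most $8+8=16$, so consecutive covariances differ by at most $\rho$.

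The first matrix in (4) has norm at most $\mu+8h\le1-3g/2$. Rank-one interlacing gives $\lambda_2\le1-3g/2$. Since $\lambda_1\ge\sigma^2$, the eigengap is at least $g$. Moreover,

$$\|\Sigma_k^{\theta,V}-\operatorname{diag}(\sigma^2,\mu I)\|\le12h .$$

This gives $\Sigma_k^{\theta,V}\preceq2I$. The Davis–Kahan inequality bounds the angle to the first axis by $Ch/g\le C\sqrt\kappa$.

**Margin.** At age zero, $\lambda_1$ is the unique solution above $1-3g/2$ of $\Phi_\theta(\lambda)=1$, where

$$\Phi_\theta(\lambda)=\frac{\sigma^2}\lambda+\mu\,w_\theta^\top V^\top\big((\lambda-\mu)I-\mu VMV^\top\big)^{-1}Vw_\theta .$$

This function is decreasing, and $|\Phi_\theta'|\le(8/7)^2+8h^2/g^2\le2$ on $[1-g/2,1+g/2]$. With $\Gamma=V^\top V$,

$$\Phi_\theta(1)=\sigma^2+w_\theta^\top\Gamma(\bar gI-M\Gamma)^{-1}w_\theta .$$

At $\Gamma=I$ this equals $1+(2\theta-1)\Delta$. On $\mathcal G$, the resolvent identity bounds the discrepancy by

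$$C\,\frac{h^2}g\,\frac J{\sqrt d}\le CJp^{-1/6}m^{-1/3}\le\frac{m^{-1/3}}{200}\le\frac\Delta2 .$$

Thus $\lambda_1\ge1+\Delta/4$ when $\theta=1$, and $\lambda_1\le1-\Delta/4$ when $\theta=0$. All other eigenvalues are farther below one. This proves Proposition 4.1. ∎

### A.3 A cavity inequality

Below, every occurrence of $G$ denotes a fresh standard Gaussian array of the appropriate shape.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a law $P$ with density $r$ relative to $\mathcal N(v,I)$ satisfies $2\,\mathrm{KL}(P\|\mathcal N(v,I))\le\mathbb E_P\|\nabla\log r\|^2$. If $P$ is the law of $y=w+G$, with $w$ square integrable, then $\nabla\log r(y)=\mathbb E[w\mid y]-v$. Consequently,

$$2\,\mathrm{KL}\big(\mathcal L(w+G)\,\|\,\mathcal N(v,I)\big)\le\mathbb E\big\|\mathbb E[w\mid y]-v\big\|^2 . \tag{12}$$

The next lemma bounds what can be learned about a Gaussian vector through an imperfectly known matrix.

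**Lemma A.1.** *Let $W$ be a square-integrable random matrix, $\mathcal F$ a sigma-field, and $A$ a square-integrable $\mathcal F$-measurable matrix. Let $z\sim\mathcal N(0,\Omega)$ be independent of $(W,\mathcal F)$. Define*

$$\mathcal F_s=\mathcal F\vee\sigma(\sqrt s\,W+G),\qquad \overline W_s=\mathbb E[W\mid\mathcal F_s],\qquad \phi(s)=\mathbb E\|\overline W_s\|_F^2 .$$

*Put $y=(Wz+G,\,Az+G)$ and $\widehat z_s=\mathbb E[z\mid\mathcal F_s,y]$. If $s$ is independently uniform on $[0,s_0]$, then for every fixed vector $e$,*

$$\mathbb E\langle e,\widehat z_s\rangle^2\le\mathbb E\|\overline W_s\Omega e\|^2+\mathbb E\|A\Omega e\|^2+\frac{e^\top\Omega e}{s_0}\,\mathbb E\big[\|z\|^4\phi(s_0+\|z\|^2)\big].$$

*Proof.* The case $e^\top\Omega e=0$ is trivial, so scale to $e^\top\Omega e=1$. Put $\zeta=e^\top z$ and $z_\perp=z-\zeta\Omega e$. These are independent, and $\zeta$ is standard Gaussian. Fix $s$ for now.

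Gaussian laws maximize entropy at a given variance, so

$$\mathbb E\langle e,\widehat z_s\rangle^2\le-\log\mathbb E(\zeta-\langle e,\widehat z_s\rangle)^2\le2I(\zeta;\mathcal F_s,y)\le2I(\zeta;y\mid\mathcal F_s,z_\perp).$$

The last mutual information is at most the expected divergence of $\mathcal L(y\mid\mathcal F_s,z)$ from any reference law depending only on $(\mathcal F_s,z_\perp)$. Choose the Gaussian law with mean $(\overline W_sz_\perp,Az_\perp)$ and identity covariance. With $\widetilde W=\mathbb E[W\mid\mathcal F_s,z,y]$, inequality (12) gives

$$\begin{aligned}
\mathbb E\langle e,\widehat z_s\rangle^2&\le\mathbb E\|\widetilde Wz-\overline W_sz_\perp\|^2+\mathbb E\|A\Omega e\|^2\\
&=\mathbb E\|(\widetilde W-\overline W_s)z\|^2+\mathbb E\|\overline W_s\Omega e\|^2+\mathbb E\|A\Omega e\|^2 .
\end{aligned}$$

The cross term vanishes because $\mathbb E[\widetilde W\mid\mathcal F_s,z]=\overline W_s$.

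Given $(\mathcal F,z)$, the observation $Az+G$ says nothing further about $W$. The observation $Wz+G$ can be generated from the matrix $\|z\|W+G$ by multiplying by $z/\|z\|$. Two independent Gaussian observations of $W$, of strengths $s$ and $\|z\|^2$, are equivalent to one of strength $s+\|z\|^2$. Hence $\phi$ is nondecreasing and

$$\mathbb E\big[\|\widetilde W-\overline W_s\|_F^2\mid z\big]\le\phi(s+\|z\|^2)-\phi(s).$$

Finally, $\int_0^{s_0}[\phi(s+u)-\phi(s)]\,ds\le u\,\phi(s_0+u)$. Multiplying by $\|z\|^2$ and averaging completes the proof. ∎

### A.4 Proof of the statistical response

Put $\nu=mh^3/p=a^3\sqrt\kappa$, and write $M_t=M(x_t)$, $\beta_t=\beta(x_t)$, $\alpha_t=\alpha(x_t)$. By (2), $nh^2\le p^{2/3}$. Inequality (8) then gives

$$\sum_t\|M_t\|^2\le Cd,\qquad \sum_t\beta_{ti}^2\le p^{2/3}+C\nu p\,8^{-i},\qquad \sum_t\alpha_{ti}^2\le C8^J\le Cp^{1/4}. \tag{13}$$

**An enlarged experiment.** Only finitely many observations have a law depending on $(\theta,V)$, and we discard the rest. Take independent $\xi_t\sim\mathcal N(0,1)$ and $z_t\sim\mathcal N(0,M_t)$. The observations in (4) can be represented as

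$$X_t=\Big(\sigma\xi_t,\ \sqrt\mu\,\big[Vz_t+\xi_tV(\beta_t+\theta\alpha_t)+G\big]\Big).$$

Put $U=\sqrt3\,V$. Let $Z,Z_\beta,Z_\alpha$ have rows $z_t^\top,\ \xi_t\beta_t^\top,\ \xi_t\alpha_t^\top$. Give the observer $\xi=(\xi_t)$ and

$$Y=UZ^\top+G,\qquad Y'=UZ_\beta^\top+G,\qquad Y''=\theta\,UZ_\alpha^\top+G .$$

The original experiment is recovered from $\xi$ and $(Y+Y'+Y'')/\sqrt3$. Also reveal independent uniform variables $s\in[0,d^{1/2}]$ and $s'\in[0,d^{-1/2}]$, together with the side observations

$$\sqrt s\,U+G,\qquad \sqrt{s'}\,Z+G .$$

It suffices to bound the divergence in this experiment.

Work under $\theta=1$, and let $\widehat U,\widehat Z$ be the posterior means given all these data. Since $\xi$ is observed, these are the same functions of the data whatever law $\xi$ has. Define

$$q_i=\sup\ \mathbb E\|\widehat Ue_i\|^2\le3,\qquad 1\le i\le J .$$

The supremum runs over laws of $\xi$ with $\max_t\mathbb E\xi_t^2\le3$, keeping $\xi$ independent of the other underlying variables. Set $q_i=0$ outside $1\le i\le J$. Fix any such law for the next two steps.

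**Removing one observation.** Apply Lemma A.1 with $z=z_t$, $W=U$, $A=\sqrt{s'}I$ and $s_0=\sqrt d$. Here $\mathcal F$ contains all data except column $t$ of $Y$, the side observation of $z_t$, the side observation of $U$, and $s$.

We have $\phi\le3J$, $\mathbb E\|z_t\|^4\le3J^2\|M_t\|^2$ and $\|M_t\|\le1$. Jensen's inequality allows us to replace $\overline W_s$ by $\widehat U$. Thus

$$\mathbb E\widehat Z_{ti}^2\le\mathbb E\|\widehat UM_te_i\|^2+CJ^3d^{-1/2}\|M_t\|^2 .$$

By Minkowski's inequality, the first term on the right is at most

$$\Big(\sum_jf_{h2^{-j}}(x_t)\big(2\sqrt{q_i}+\sqrt{q_{i-j}}+\sqrt{q_{i+j}}\big)\Big)^2 .$$

Summing over $t$ with (8) and (13) yields

$$\frac1d\,\mathbb E\|\widehat Ze_i\|^2\le C\nu\sum_{l=1}^J8^{-|i-l|}q_l+Cp^{-1/3}+CJ^3d^{-1/2}. \tag{14}$$

**Removing one coordinate.** Now let $z^\top$ be row $l$ of $U$, so $\Omega=3I/d$. Take $W=Z$ and $s_0=d^{-1/2}$, and let $A$ be the vertical stack of $Z_\beta$, $Z_\alpha$ and $\sqrt s\,I$. Here $\mathcal F$ contains all data except row $l$ of $Y,Y',Y''$, the side observation of $z$, the side observation of $Z$, and $s'$.

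To bound $\phi(u)$, additionally reveal $U$ and all of $Y$. The rows $z_t$ then have independent Gaussian posteriors. Conditionally on $U$, the covariance of the posterior mean of $z_t$ is at most $M_t(U^\top U+uI)M_t$. Therefore

$$\phi(u)\le(3+u)\sum_t\operatorname{tr}M_t^2\le C(3+u)Jd .$$

Since $\mathbb E\|z\|^4\le C(J/d)^2$ and $\mathbb E\|z\|^6\le C(J/d)^3$, the last term of Lemma A.1 is at most $CJ^3d^{-3/2}$. Apply the lemma with $e=e_i$, use Jensen's inequality again, and sum over the $d$ rows:

$$\mathbb E\|\widehat Ue_i\|^2\le\frac9d\Big(\mathbb E\|\widehat Ze_i\|^2+3\sum_t\beta_{ti}^2+3\sum_t\alpha_{ti}^2+\sqrt d\Big)+CJ^3d^{-1/2}.$$

Insert (13) and (14), and take the supremum over laws of $\xi$. Since $J^3d^{-1/2}\le Cp^{-1/3}$, we obtain

$$q_i\le C_1\nu\Big(8^{-i}+\sum_{l=1}^J8^{-|i-l|}q_l\Big)+C_1p^{-1/3}. \tag{15}$$

This defines $C_1\ge1$. It is independent of $a$ and $\tau$.

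**Solving the recursion.** Put $\vartheta=1-4C_1\nu\ge3/4$, $\omega=8\vartheta\ge6$, and $Q=\sum_{i=1}^J\omega^iq_i$. Then

$$\sum_{j\in\mathbb Z}8^{-|j|}\omega^j=\frac1{1-\vartheta}+\frac1{8\omega-1}\le\frac1{2C_1\nu}.$$

Multiplying (15) by $\omega^i$ and summing gives $Q\le\frac12(1+Q)+2C_18^Jp^{-1/3}$. Because $8^J\le p^{1/4}$, we have $Q\le2$ for large $p$. It follows that

$$\sum_i8^iq_i\le2\vartheta^{-J}\le2e^{6C_1\nu J},\qquad \Big(\sum_i2^i\sqrt{q_i}\Big)^2\le Q\sum_{i\ge1}(4/\omega)^i\le4 . \tag{16}$$

**The divergence.** All data other than $Y''$ have the same law under both hypotheses. Under $\theta=0$, $Y''$ is independent standard Gaussian noise. Applying (12) conditionally on the other data gives

$$2\,\mathrm{KL}(P_1\|P_0)\le\sum_t\mathbb E\big[\xi_t^2\|\widehat U\alpha_t\|^2\big].$$

For each $t$, weighting the standard Gaussian law of $\xi$ by $\xi_t^2$ gives a probability law with all second moments at most three. It is therefore allowed in the definition of $q_i$. By Minkowski's inequality, (8) and (16),

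$$2\,\mathrm{KL}(P_1\|P_0)\le\sum_t\Big(\sum_if_{\tau2^i}(x_t)\sqrt{q_i}\Big)^2\le4n\tau^2+384\,m\tau^3e^{6C_1\nu J}.$$

This proves Proposition 4.2. ∎

### A.5 Proof of the rank reduction

For large $p_0$, we have $2K\le\sqrt p$ and $mg\varepsilon/m^{2/3}=p^{1/3}\kappa^{1/6}\ge4$. The definitions then give $L\ge1$ and

$$m^{2/3}\le N_L\le2m^{2/3},\qquad \frac{N_0}{mg}\in[\varepsilon,2\varepsilon],\qquad \frac p{N_0g^2}\le\varepsilon,\qquad 2^L\le2p^{1/3}. \tag{17}$$

By (10), with probability at least $19/20$ the pilot error is at most $Cg\sqrt\varepsilon+4g\varepsilon$. This is at most $g/32$ for small $\kappa_0$. Work on that event. Since $\|T\|^2\le2/g$, we have $\|D\|\le1/16$.

An eigenvalue $x$ of $I-\widetilde\Sigma$ produces the eigenvalue $1-x/\max\{|x|,g/2\}\in[0,2]$ of $BB^\top$. It vanishes when $x\ge g/2$. By Weyl's inequality, at most $R$ of these eigenvalues are nonzero.

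The count follows from the Birman–Schwinger argument. We have

$$T(I-\Sigma_0)T=I-D-BB^\top .$$

This matrix is congruent to $I-\bar B\bar B^\top$, where $\bar B=(I-D)^{-1/2}B$ and $\bar B^\top\bar B=F$. Sylvester's law of inertia shows that $r^*$ counts the eigenvalues of $F$ above one.

For the margin, every vector $v$ satisfies

$$\|Hv\|\le\|(I-\widetilde\Sigma)v\|+\tfrac g2\|v\|\le\|(I-\Sigma_0)v\|+g\|v\|.$$

Hence $\|H(I-\Sigma_0)^{-1}\|\le1+g/\delta$. The symmetric matrix $(I-D-BB^\top)^{-1}$ is similar to $H(I-\Sigma_0)^{-1}$, so it obeys the same bound. Woodbury's identity gives

$$\|(I-F)^{-1}\|=\|I+B^\top(I-D-BB^\top)^{-1}B\|\le3+2g/\delta\le5g/\delta .$$

This proves Lemma 5.1. ∎

### A.6 Bias and variance across scales

Condition on the pilot. Write $|\mathbf j|$ for the sum of a tuple of scales.

**Bias.** Put $D^i_j=\mathbb E\widehat D^i_j$ for $j\le L$, and $D^i_{L+1}=D-\sum_{j\le L}D^i_j$. Since $\|\mathbb E\widehat\Sigma^i_j-\Sigma_0\|\le N_j/m$ for $0\le j\le L$, equation (17) gives $\|D^i_j\|\le\eta_j$, where

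$$\eta_0=\tfrac18,\qquad \eta_j=12\varepsilon2^{-j}\quad(j\ge1).$$

For small $\kappa_0$, we have $\sum_j\eta_j\le1/2$.

For any tuple of folds, $D^\ell$ is the sum of $D^{i_1}_{j_1}\cdots D^{i_\ell}_{j_\ell}$ over $\mathbf j\in\{0,\ldots,L+1\}^\ell$. By independence of distinct folds, $\mathbb E\widehat F$ retains exactly the terms with $\ell\le K$ and $|\mathbf j|\le L$. Orders $\ell>K$ contribute at most $2\sum_{\ell>K}16^{-\ell}\le1/p$.

The other omitted terms have total norm at most twice the sum of the coefficients above degree $L$ in

$$\frac1{1-\sum_j\eta_jx^j}=\frac87\Big(1+\sum_{l\ge1}\varepsilon'(1+\varepsilon')^{l-1}2^{-l}x^l\Big),\qquad \varepsilon'=\tfrac{96}7\varepsilon .$$

By (2) and (17), $\varepsilon2^{-L}\le2m^{-1/3}/g$ and $1/p\le m^{-1/3}/g$. Therefore

$$\|\mathbb E\widehat F-F\|\le\frac1p+C\varepsilon2^{-L}e^{14\varepsilon L}\le\frac Cg\,m^{-1/3}e^{14\varepsilon L}. \tag{18}$$

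**Orthogonal components.** Fix an entry of $\widehat F$, corresponding to columns $u,v$ of $B$. Write $\widehat D^i_j=D^i_j+E^i_j$. Let $\Xi_s$ collect the terms containing exactly $s$ centered factors, for $1\le s\le K$. Terms whose centered factors use different sets of folds are orthogonal. The variance of the entry is thus $\sum_s\mathbb E\Xi_s^2$.

The component $\Xi_s$ is an average over the $(K)_s=K!/(K-s)!$ ordered tuples of distinct folds. For each tuple and each $|\mathbf j|\le L$, it contains a weighted sum of chains

$$u^\top A_0E^{i_1}_{j_1}A_1\cdots E^{i_s}_{j_s}A_sv . \tag{19}$$

The *links* $A_l$ are deterministic products of mean factors, and the weights come from averaging over the remaining folds. For fixed $(\mathbf i,\mathbf j)$, the weighted sum of $\prod_l\|A_l\|$ is at most

$$\Big(\sum_{r\ge0}\big(\textstyle\sum_j\eta_j\big)^r\Big)^{s+1}\le2^{s+1}. \tag{20}$$

**Pairing two chains.** We can write

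$$E^i_j=\sum_{t\in\text{fold }i}w_{jt}\,T(X_tX_t^\top-\mathbb EX_tX_t^\top)T,\qquad |w_{jt}|\le\frac K{N_j}\mathbf 1\{t\le2N_j\}.$$

Consequently,

$$\sum_{t\in\text{fold }i}|w_{jt}w_{j't}|\le\frac{2K}{N_0}\,2^{\min(j,j')}. \tag{21}$$

Two chains have nonzero covariance only if their fold tuples are permutations of each other. Within each fold, only equal observation indices contribute. For $Y=TX_t$, with covariance $\Gamma$ of norm at most $2\Lambda/g$,

$$\operatorname{Cov}(Y_xY_y,\,Y_{x'}Y_{y'})=\Gamma_{xx'}\Gamma_{yy'}+\Gamma_{xy'}\Gamma_{yx'}.$$

Thus each matched pair of centered factors is joined in one of two orientations. Fix the permutation, the orientations and the observation indices. Summing over matrix indices gives two bilinear forms in the four end vectors, times one trace for each closed loop. If there are $c$ loops, the absolute value is at most

$$4\,p^c\,(2\Lambda/g)^{2s}\prod_l\|A_l\|\,\|A_l'\|, \tag{22}$$

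where the $A_l'$ are the links of the second chain.

Every loop contains one of the $s-1$ interior links of the first chain. Call such a link *tight* if it lies in a loop containing no other link of that chain. If exactly $r$ interior links are not tight, then $c\le s-1-r/2$.

A tight link forces its two neighboring centered factors to be adjacent in the second chain, joined at the corresponding ends. The permutation and orientations are therefore determined by the $r$ other links and by the order and orientation of the resulting $r+1$ segments. The number of choices is at most

$$\binom{s-1}r(r+1)!\,2^{r+1}\le2\binom{s-1}r(2s)^r .$$

Since $2s\le\sqrt p$, summing over permutations and orientations gives

$$\sum p^c\le2p^{s-1}(1+2s/\sqrt p)^{s-1}\le2^sp^{s-1}. \tag{23}$$

**Summing the scales.** The set $\{|\mathbf j|\le L\}$ is invariant under permutations. Also $2^{\min(j,j')}=2^{j/2}2^{j'/2}2^{-|j-j'|/2}$, and the kernel $2^{-|j-j'|/2}$ has operator norm at most six. Hence

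$$\sum_{|\mathbf j|,|\mathbf j'|\le L}\ \prod_{l=1}^s2^{\min(j_l,j_l')}\le6^s\sum_{|\mathbf j|\le L}2^{|\mathbf j|}\le6^s\,2^{L+1}\binom{L+s-1}{s-1}. \tag{24}$$

For each permutation there are $(K)_s$ pairs of fold tuples, each of weight $(K)_s^{-2}$. Moreover, $K^s/(K)_s\le e^s$. Combining (20)–(24) and using (17),

$$\mathbb E\Xi_s^2\le\frac{C^sp^{s-1}2^L}{(N_0g^2)^s}\binom{L+s-1}{s-1}\le\frac C{N_Lg^2}\,(C\varepsilon)^{s-1}\binom{L+s-1}{s-1}.$$

Choose $\kappa_0$ so that $C\varepsilon\le1/2$. The sum over $s$ is then at most

$$\frac C{N_Lg^2}(1-C\varepsilon)^{-L-1}\le\frac{C'}{g^2}\,m^{-2/3}e^{C'\varepsilon L}.$$

Sum over the at most $R^2$ entries, add the squared bias from (18), and use $L\le C\log p$. This proves Proposition 5.2. The constant $C_2$ remains valid if $\kappa_0$ is decreased or $p_0$ is increased. ∎

### A.7 Proof of Theorem 3.2

**Upper bound.** In the range of Section 5, take $\delta=25C_2m^{-1/3}p^{C_2\sqrt\kappa}$. Choose $\kappa_0$ with $C_2\sqrt{\kappa_0}\le1/6$, and then $p_0$ large. By (2), $\delta\le g$. Proposition 5.2 and Markov's inequality give $\|\widehat F-F\|<\delta/(5g)$ with conditional probability at least $24/25$. By Lemma 5.1, the total error probability is at most $1/20+1/25<1/4$.

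If $p\ge p_0$ and $\kappa<\log^{-2}p$, decrease $g$ until $\kappa=\log^{-2}p$. This enlarges the admissible class, and the preceding bound becomes $Cm^{-1/3}$. If $p<p_0$ or $\kappa>\kappa_0$, use (11) and enlarge $C$. Since (11) holds in every case, the exponent can always be capped at $1/3$.

**Lower bound at large load.** Let $\delta=c_2(p/m)^{1/3}$ for a small absolute $c_2$, and suppose $\kappa\ge c_2^{-3}$. Then $g\le\delta\le c_2$. Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$, and set

$$\Sigma_k=(1-\delta)I+\theta f_{2\delta}(\rho k/16)\,vv^\top .$$

These streams are admissible, with rank $\theta$ and margin $\delta$. Put $u_t=f_{2\delta}(x_t)/(1-\delta)$. By (2) and (8), $\Upsilon=\sum_tu_t^2\le Cc_2^2p$. For an independent copy $v'$, Gaussian integration gives

$$1+\chi^2(P_1\|P_0)=\mathbb E\prod_t\big(1-u_t^2\langle v,v'\rangle^2\big)^{-1/2}\le\mathbb Ee^{\Upsilon\langle v,v'\rangle^2}\le(1-2\Upsilon/p)^{-1/2}.$$

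The last step uses that $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/p$. For small $c_2$, total variation is below $1/4$. Thus $\delta^*\ge c_2(p/m)^{1/3}$.

**Lower bound at the remaining loads.** If $\log p<C_0$ or $\sqrt\kappa\log p<C_0$, the power of $p$ in (3) is bounded, and (9) suffices. Otherwise, Theorem 3.1 covers $\kappa\le1$. For $1<\kappa<c_2^{-3}$, restrict to streams with drift at most $\rho/\kappa$. Their load is one, so Theorem 3.1 gives $\delta^*\ge c\,c_2m^{-1/3}p^c$. Decreasing the absolute constant in (3) completes the proof. ∎
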